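# Facial reduction and spectral synthesis for convex sets of differentiable functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider sets in $C^m_0(\mathbb R^n;\mathbb R^d)$ or $W^{m,p}(\mathbb R^n;\mathbb R^d)$, $1<p<\infty$, which are stable under convex combinations with smooth variable coefficients. The nonnegative cone and all its faces are examples. We prove that the closure of such a set is determined by pointwise convex conditions on derivatives, imposed in the Sobolev case outside sets of zero capacity. This extends Whitney's spectral theorem and the Hedberg–Wolff synthesis theorem from subspaces to convex sets. Tangent cones, quasi relative interiors and normals can then be described pointwise. For a continuous convex function minimized over a closed set of this kind, subject to finitely many linear (in)equalities, we obtain necessary and sufficient optimality conditions with measure multipliers. Neither a lattice structure nor a constraint qualification is needed.

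*Keywords:* Partially finite convex program; Facial reduction; Quasi relative interior; Spectral synthesis; Sobolev space; Constrained interpolation

## 1. Introduction

Let $X$ be a Banach space of functions on $\mathbb R^n$, let $f:X\to\mathbb R$ be continuous and convex, and let $A:X\to\mathbb R^N$ be continuous and linear. Many problems of constrained approximation have the form

$$\text{(PFP)}\qquad\begin{cases}\inf & f(u)\\ \text{subject to} & Au=b,\\ &0\le u\in X.\end{cases}$$

A Lagrange multiplier need not exist, and facial reduction [3] is the usual remedy. Lewis [12] showed that, for separable $X$, a multiplier does exist once the cone is replaced by its smallest closed face containing the feasible region. In $L_p$ this gives concrete information. Closed faces of a lattice cone come from closed ideals, so each consists of the nonnegative functions vanishing on some measurable set. The characterization of constrained $L_p$ approximants in [14] follows.

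In interpolation and smoothing, however, $X$ is typically a Sobolev space of order at least two (see [15]), and this is not a lattice. Consider minimizing $\|u\|^2+u''(0)$ over nonnegative $u$ in $W^{3,2}(\mathbb R)$ with $u(0)=0$. The solution is $0$ and there is no multiplier. Moreover

$$\{u\ge0\mid u(0)=0\}\quad\text{and}\quad\{u\ge0\mid u(0)=u''(0)=0\}$$

are different closed faces with the same zero set. To use facial reduction in such spaces we need to know what the closed faces are, and what their normals look like.

We shall answer both questions, in every dimension and for every order of smoothness. The substitute for the lattice property is stability under the operations $(u,v)\mapsto\theta u+(1-\theta)v$, for smooth $\theta$ with values in $[0,1]$. This property passes to faces. Our main result, Theorem 2.2, says that a closed set with this property in $C^m_0$ or $W^{m,p}$ ($1<p<\infty$) is determined by the derivatives of its members at individual points, up to sets of zero capacity in the Sobolev case.

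Several special cases are well known. For ideals of $C^m$ this is Whitney's spectral theorem [19]. For the test functions on an open set it is the description of $W^{m,p}_0(\Omega)$ due to Hedberg [9] and Hedberg and Wolff [10]. Netrusov extended that description to arbitrary sets, with approximants obtained by multiplying by functions with values in $[0,1]$ (see [1, Chapter 10]). Hanin [7] treated ideals in certain Sobolev algebras. For convex sets, the case $m=0$ belongs to the theory of decomposable sets [4, 11], and first order Sobolev spaces were treated by Dal Maso, Defranceschi and Vitali [5]. Tangent and normal cones to pointwise constraints in the first order case are studied in [18]. We know of no earlier theorem covering all such convex sets in $W^{m,p}$ for $m\ge2$, or in $C^m$ for $m\ge1$.

The proof does not use these results. The quasi relative interior of [2] turns approximate pointwise information into exact information, and separation then reduces the approximation problem to a covering problem. Sections 4 and 5 deduce the facial theory and the optimality conditions. Section 6 makes them explicit for nonnegative splines.

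The method has two limitations. We do not treat $p=1$ or $p=\infty$. Also, the cones of monotone or convex functions lack the stability property.

## 2. Jets

Fix integers $n,d\ge1$ and $m\ge0$. Throughout, $X$ is one of two separable Banach spaces of functions from $\mathbb R^n$ to $\mathbb R^d$:

- the space $C^m_0$ of functions whose derivatives of order at most $m$ are continuous and vanish at infinity;
- the Sobolev space $W^{m,p}$, where $1<p<\infty$.

A *cutoff* is a smooth function $\theta:\mathbb R^n\to[0,1]$ with all derivatives bounded.

**Definition 2.1** (cf. [4, 5]). A nonempty set $K\subset X$ is *$C^\infty$-convex* if $\theta u+(1-\theta)v\in K$ for all $u,v$ in $K$ and all cutoffs $\theta$.

Such a set is convex, and its closure and translates are again $C^\infty$-convex. Any consistent constraint $u(x)\in\Gamma(x)$, with each $\Gamma(x)\subset\mathbb R^d$ convex, gives an example.

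For $0\le k\le m$, the *$k$-jet* of $u$ at $x$ is the vector

$$J^k_xu=(D^\alpha u(x))_{|\alpha|\le k}.$$

It is defined when $x$ is a Lebesgue point of all these derivatives, and we use their Lebesgue values.

When $X=W^{m,p}$, we call a set *$k$-negligible* if its Bessel capacity $C_{m-k,p}$ is zero, where $C_{0,p}$ means Lebesgue measure. When $X=C^m_0$, only the empty set is $k$-negligible. We write *$k$-q.e.* for "outside a $k$-negligible set". For a ball or cube $B$ we put

$$\|h\|_{r,B}=\Big(|B|^{-1}\int_B|h|^r\Big)^{1/r}.$$

We need three standard facts [1, Sections 2.3 and 6.2].

**(N1)** A countable union of $k$-negligible sets is $k$-negligible. Every $k$-negligible set lies in a Borel one, and is $(k+1)$-negligible if $k<m$.

**(N2)** For $u$ in $X$, the jet $J^k_xu$ exists $k$-q.e. If $u_i\to u$ in $X$, then along a subsequence $J_x^ku_i\to J^k_xu$ $k$-q.e.

**(N3)** If $X=W^{m,p}$, $k<m$ and $S$ is $k$-negligible, then some nonnegative $F$ in $L_p$ satisfies

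$$\sum_{j\ge0}2^{-j(m-k)}\|F\|_{1,B(x,2^{-j})}=+\infty\qquad(x\in S).$$

The last fact says that a set of zero capacity lies in the infinity set of the potential of an $L_p$ function.

Given a nonempty convex set $K\subset X$, choose a sequence $(u_i)$ dense in $K$. The *fibres* of $K$ are the finite-dimensional sets

$$K^k_x=\operatorname{cl}\operatorname{conv}\{J^k_xu_i\mid i\ge1\}.$$

By (N2),

$$u\in\operatorname{cl}K\quad\Longrightarrow\quad J^k_xu\in K^k_x\quad k\text{-q.e.}\tag{2.1}$$

Hence a different dense sequence in $K$, or in $\operatorname{cl}K$, gives the same fibres $k$-q.e.

**Theorem 2.2** (Synthesis). *If $K\subset X$ is $C^\infty$-convex then*

$$\operatorname{cl}K=\{u\in X\mid J^k_xu\in K^k_x\ \ k\text{-q.e., for }k=0,\dots,m\}.$$

Whitney's theorem is the case of an ideal in $C^m_0$. If $K$ consists of the test functions on an open set $\Omega$, the fibres are the whole jet space on $\Omega$ and $\{0\}$ elsewhere, and in $W^{m,p}$ we recover the Hedberg–Wolff theorem.

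## 3. Synthesis

In this section we prove Theorem 2.2. Fix a $C^\infty$-convex set $K$ and a functional $u^*$ in $X^*$. By the Hahn–Banach and Riesz theorems there is a measure $\sigma$ with

$$|u^*(u)|\le\sum_{i=0}^m\int|\nabla^iu|\,d\sigma\qquad(u\in X).\tag{3.1}$$

Here $\sigma$ is finite if $X=C^m_0$. If $X=W^{m,p}$ then $d\sigma=w\,dx$ with $w\in L_{p'}$, where the prime denotes the conjugate exponent. In both cases we may assume $d\sigma\ge e^{-|x|}dx$.

*Dyadic cubes* will be half-open, with side $\ell(Q)=2^{-j}$ for some $j\ge0$. We write $Q^*$ for the closed concentric cube of side $3\ell(Q)$, and set

$$c(Q,v)=\sum_{i<m}\ell(Q)^{i-m}\int_{Q^*}|\nabla^iv|\,d\sigma .$$

A *labelled cover* of a set $S$ is a family of dyadic cubes $Q$ covering $S$, each with a label $v_Q\in K$. Its *cost* is

$$\int\sup_Q\big(1_{Q^*}|\nabla^mv_Q|\big)\,d\sigma+\sum_Qc(Q,v_Q).$$

Repeated cubes can be discarded without raising the cost. We call $S$ *cheap* if it has labelled covers of arbitrarily small cost. A countable union of cheap sets is cheap.

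The first lemma uses the partition of unity of Harvey and Polking [8].

**Lemma 3.1.** *If $\mathbb R^n$ is cheap then $\inf_K|u^*|=0$.*

**Proof.** Here $C$ denotes constants depending only on $m$, $n$ and $d$. Fix $v_0\in K$ and $\varepsilon>0$, and choose $R$ with $\sum_{i\le m}\int_{|x|\ge R}|\nabla^iv_0|\,d\sigma<\varepsilon$. Let $\chi$ be a cutoff equal to $1$ on $B(0,R)$ and supported in $B(0,R+1)$, with derivatives up to order $m$ bounded by $C$.

Take a labelled cover of $\mathbb R^n$ of cost less than $\varepsilon$. Select from it distinct cubes $Q_1,\dots,Q_l$, with labels $v_1,\dots,v_l$, whose open doubles cover the support of $\chi$. Number them in order of nonincreasing side. Let $\theta_i$ be a cutoff equal to $1$ on the double of $Q_i$ and supported in $Q_i^*$, with $|\nabla^k\theta_i|\le C\ell(Q_i)^{-k}$ for $k\le m$.

A point lies in boundedly many cubes $Q^*$ of each size. Summing a geometric series therefore gives

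$$\sum_{j\le i}|\nabla^k\theta_j|\le C\ell(Q_i)^{-k}\qquad(1\le k\le m).$$

By the product rule, the functions $\phi_i=\theta_i\prod_{j<i}(1-\theta_j)$ satisfy $|\nabla^k\phi_i|\le C\ell(Q_i)^{-k}$. Their sum is at most $1$, and equals $1$ on the support of $\chi$.

Repeated use of Definition 2.1 shows that $\sum_i\phi_iv_i+\prod_i(1-\theta_i)\,v_0\in K$. Hence

$$u=\chi\sum_i\phi_iv_i+(1-\chi)v_0\in K.$$

Apply Leibniz's rule in (3.1). The terms $\chi\phi_i\nabla^mv_i$ are together controlled by the first part of the cost. All other terms involving $v_i$, $i\ge1$, are controlled by $c(Q_i,v_i)$. Thus $|u^*(u)|\le C\varepsilon$. □

Call a point $x$ *flat* if some $v$ in $K$ satisfies

$$\sum_{i=0}^mr^{i-m}\int_{B(x,r)}|\nabla^iv|\,d\sigma=o\big(\sigma(B(x,r))\big)\qquad(r\downarrow0).\tag{3.2}$$

**Lemma 3.2.** *The set of flat points is cheap.*

**Proof.** It suffices to treat a bounded set $S$ of flat points. Fix $\varepsilon>0$ and a power of two $L>5+2\sqrt n$. For each $x$ there are arbitrarily small $r=L^{-j}$ with

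$$\sigma(B(x,Lr))\le2L^n\sigma(B(x,r)).$$

Otherwise $\sigma(B(x,L^{-j}))=o(L^{-jn})$, contradicting $d\sigma\ge e^{-|x|}dx$.

For each $x$ in $S$ choose such an $r\le1$, so small that the left side of (3.2) at radius $Lr$ is at most $\varepsilon\sigma(B(x,Lr))$. By Vitali's lemma there are disjoint balls $B(x_i,r_i)$ among these such that the balls $B(x_i,5r_i)$ cover $S$.

At most $11^n$ dyadic cubes $Q$ of side $r_i$ meet $B(x_i,5r_i)$, and each has $Q^*\subset B(x_i,Lr_i)$. Label them with the function $v$ belonging to $x_i$. The resulting cover costs at most

$$2\cdot11^nL^{m+n}\varepsilon\sum_i\sigma(B(x_i,r_i))\le2\cdot11^nL^{m+n}\varepsilon\,\sigma(S+B(0,1)).\qquad\square$$

In $W^{m,p}$ this lemma will leave a set of measure zero uncovered, and that set is the real difficulty. To handle it we need a variant of the Abel–Dini theorem.

**Lemma 3.3.** *Suppose $\beta_l\ge0$, $\beta_0>0$ and $\sum_l\beta_l=+\infty$. Define the sequence $(h_j)$ by one of the formulas*

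$$\text{(a)}\quad h_j=\sum_{l\le j}\beta_l,\qquad\qquad\text{(b)}\quad h_j=\sum_{l\ge0}\min\{1,2^{j-l}\}\beta_l,$$

*assuming in case* (b) *that $\sum_l2^{-l}\beta_l<+\infty$. Then $\sum_j\beta_j/h_j=+\infty$.*

**Proof.** Write $h_j=\sum_le_{jl}\beta_l$. The sequence $(h_j)$ is nondecreasing, and in case (b) the sequence $(2^{-j}h_j)$ is nonincreasing. In both cases, therefore, $e_{jl}h_l\le h_j$ for all $j$ and $l$.

If $\sum_{l>L}\beta_l/h_l\le\frac12$ for some $L$, then $h_j\le\sum_{l\le L}\beta_l+\frac12h_j$. This makes $(h_j)$ bounded, which is false. □

In the next proof we sort points according to how many potentials are finite there, as is usual in this subject (cf. [1, Chapters 9 and 10]). The last step passes from a weighted cover to an ordinary one, an idea familiar from weighted Hausdorff measures [13, Chapter 8].

**Lemma 3.4.** *Suppose $(u_i)$ is a sequence in $K$ such that, for $k=0,\dots,m$,*

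$$0\in\operatorname{conv}\{J^k_xu_i\mid i\ge1\}\qquad k\text{-q.e.}\tag{3.3}$$

*Then $\mathbb R^n$ is cheap.*

**Proof.** If $X=C^m_0$, Taylor's theorem shows that every point is flat. So suppose $X=W^{m,p}$. Let $N_k$ be a $k$-negligible set outside which the jets in (3.3) exist and (3.3) holds.

*Step 1: almost every point is flat.* Let $u\in X$, and let $P_x$ be the polynomial of degree at most $m$ with jet $J^m_xu$ at $x$. For almost every $x$,

$$\|\nabla^i(u-P_x)\|_{p,B(x,r)}=o(r^{m-i})\qquad(0\le i\le m),$$

by [20, Theorem 3.4.2] applied to the derivatives of $u$. Enlarge $N_m$ so that outside it this holds for every member of our sequence, and $\|w\|_{p',B(x,r)}$ stays bounded as $r\downarrow0$.

For $x\notin N_m$, take a finite convex combination $v$ of the $u_i$ with $J_x^mv=0$. By Hölder's inequality the left side of (3.2) is $o(r^n)$. Hence $x$ is flat.

*Step 2: a summable function of cubes.* Choose $1<a<p<q<\infty$ with $1/a-1/q<1/n$. On any cube $R$ we have the Sobolev–Poincaré inequality

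$$\|g-g_R\|_{q,R}\le C\ell(R)\|\nabla g\|_{a,R},\tag{3.4}$$

where $g_R$ is the mean of $g$ [6, Lemmas 7.12 and 7.16]. Let $M_rg(y)$ be the supremum of $\|g\|_{r,R}$ over cubes containing $y$. By the maximal theorem, $M_r$ is bounded on $L_s$ for $s>r$.

Choose a strictly positive $F$ in $L_p$ with the following properties:

- each $|\nabla^mu_i|$ is at most a constant multiple of $F$;
- for each $k<m$, the series in (N3) diverges on $N_k$;
- $\|F\|_{1,B(x,r)}\to+\infty$ as $r\downarrow0$, for each $x$ in $N_m$.

Each property survives an increase in $F$, so they can be arranged separately and the results added. For the third, sum the characteristic functions of open sets containing $N_m$ whose measures decrease geometrically.

For a dyadic cube $Q$ put

$$\Phi(Q)=\max\{\|F\|_{a,R^*}\mid R\supset Q\text{ dyadic}\}.$$

Let $\delta(Q)\ge0$ be $\Phi(Q)$ minus the value of $\Phi$ at the parent of $Q$, with $\delta(Q)=\Phi(Q)>0$ if $\ell(Q)=1$. Then $\sum_{Q\ni y}\delta(Q)\le M_aF(y)$. Define

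$$\gamma(Q)=\delta(Q)\int_QM_{q'}w .$$

Since $a<p$ and $q'<p'$,

$$\sum_Q\gamma(Q)\le\int M_aF\;M_{q'}w<+\infty.\tag{3.5}$$

Given $x$, let $Q_j$ be the dyadic cube of side $2^{-j}$ containing it, and put $\delta_j=\delta(Q_j)$. We have $B(x,2^{-j})\subset Q_j^*$ and $\Phi(Q_j)=\sum_{l\le j}\delta_l$. The choice of $F$ therefore gives

$$x\in N_k\quad\Longrightarrow\quad\sum_j2^{-j(m-k)}\delta_j=+\infty\qquad(0\le k\le m).\tag{3.6}$$

Let $Z$ be the set of points where $\sum_j\delta_j=+\infty$. It contains $N_m$, and it has measure zero because $M_aF\in L_p$. By Step 1 and Lemma 3.2, it remains to prove that $Z$ is cheap.

*Step 3: an estimate at a point of $Z$.* Fix $x\in Z$. Let $\kappa$ be the least integer in $\{0,\dots,m\}$ for which the numbers

$$\beta_j=2^{-j(m-\kappa)}\delta_j$$

have infinite sum.

If $\kappa=0$, put $v=u_1$ and define $h_j$ by Lemma 3.3(a). If $\kappa\ge1$, then $\sum_j2^{-j}\beta_j$ is finite, so $x\notin N_{\kappa-1}$ by (3.6). In this case choose $v\in\operatorname{conv}\{u_i\}$ with $J_x^{\kappa-1}v=0$, and define $h_j$ by Lemma 3.3(b).

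In this step constants may depend on $x$ and $v$, but not on $j$. Put

$$H_i(j)=\|\nabla^iv\|_{q,Q_j^*}\quad(i<m),\qquad H_m(j)=\|\nabla^mv\|_{a,Q_j^*}.$$

We claim that

$$H_i(j)\le C\,2^{j(i-\kappa)}h_j\qquad(0\le i\le m).\tag{3.7}$$

The cubes $Q_j^*$ are nested. For $i<m$, (3.4) shows that the means of $\nabla^iv$ over $Q^*_j$ and $Q^*_{j+1}$ differ by at most $C2^{-j}H_{i+1}(j)$. If $i<\kappa$, these means tend to zero. Telescoping in each direction, and using (3.4) again, we obtain

$$H_i(j)\le H_i(0)+C\sum_{l\le j}2^{-l}H_{i+1}(l)\qquad(i<m),\tag{3.8}$$

$$H_i(j)\le C\sum_{l\ge j}2^{-l}H_{i+1}(l)\qquad(i<\kappa).\tag{3.9}$$

Now $H_m(j)\le C\sum_{l\le j}\delta_l$ and $\delta_0>0$. Descending induction in (3.8), interchanging the order of summation at each stage, gives

$$H_i(j)\le C\sum_{l\le j}2^{-l(m-i)}\delta_l=C\sum_{l\le j}2^{l(i-\kappa)}\beta_l .$$

This proves (3.7) for $i\ge\kappa$. If $\kappa\ge1$, then (3.9) gives

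$$H_{\kappa-1}(j)\le C\sum_{l\ge j}2^{-l}\sum_{s\le l}\beta_s=2C\sum_s2^{-\max\{j,s\}}\beta_s=2C\,2^{-j}h_j .$$

For $i<\kappa-1$ we continue by descending induction in (3.9). Since $2^{-l}h_l$ is nonincreasing,

$$H_i(j)\le C\sum_{l\ge j}2^{l(i+1-\kappa)}\,2^{-l}h_l\le2C\,2^{j(i-\kappa)}h_j .$$

This proves the claim.

We have $\|w\|_{q',Q_j^*}\le M_{q'}w$ on $Q_j$. Hölder's inequality and (3.7) thus yield

$$c(Q_j,v)\le C\,2^{j(m-\kappa)}h_j\int_{Q_j}M_{q'}w,$$

and consequently

$$\frac{\beta_j}{h_j}\,c(Q_j,v)\le C\gamma(Q_j).\tag{3.10}$$

*Step 4: the cover.* Fix $s$, and let $V=\operatorname{conv}\{u_1,\dots,u_s\}$. Let $Z_s$ consist of the points of $Z$ for which the function chosen in Step 3 lies in $V$. Since $Z=\bigcup_sZ_s$, it suffices to show that $Z_s$ is cheap.

Given $\varepsilon>0$, choose an open set $G\supset Z$ with

$$\int_G\max_{i\le s}|\nabla^mu_i|\,w<\varepsilon .$$

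Label each dyadic cube $Q$ with a minimizer $v_Q$ of $c(Q,\cdot)$ over the compact set $V$. If $Q^*\subset G$, let $\omega(Q)$ be the largest number in $[0,1]$ with

$$\omega(Q)\,c(Q,v_Q)\le\varepsilon\gamma(Q).$$

Otherwise let $\omega(Q)=0$.

For $x\in Z_s$ and all large $j$, (3.10) shows that $\omega(Q_j)\ge\min\{1,\varepsilon\beta_j/(Ch_j)\}$. Hence $\sum_j\omega(Q_j)=+\infty$, by Lemma 3.3. It follows that for each $t\in(0,1)$ the family

$$\mathcal C_t=\Big\{Q\ \Big|\ \sum_{R\supsetneq Q}\omega(R)<t\le\sum_{R\supset Q}\omega(R)\Big\}$$

covers $Z_s$. All its members satisfy $Q^*\subset G$.

A given cube $Q$ belongs to $\mathcal C_t$ for a set of $t$ of measure at most $\omega(Q)$. Therefore

$$\int_0^1\sum_{Q\in\mathcal C_t}c(Q,v_Q)\,dt\le\varepsilon\sum_Q\gamma(Q).$$

So some $\mathcal C_t$ costs at most $\varepsilon(1+\sum_Q\gamma(Q))$, and (3.5) completes the proof. □

**Proof of Theorem 2.2.** One inclusion is (2.1). For the other, let $(u_i)$ be the dense sequence defining the fibres. As in the construction of quasi relative interior points in [2], choose $\varepsilon_i>0$ with $\sum_i\varepsilon_i=1$ and $\sum_i\varepsilon_i\|u_i\|<+\infty$, and put $\hat u=\sum_i\varepsilon_iu_i$.

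For each $i$ we can write $\hat u=\varepsilon_iu_i+(1-\varepsilon_i)u_i'$ with $u_i'\in\operatorname{cl}K$. By (2.1), for $k$-q.e. $x$, any hyperplane supporting $K^k_x$ at $J^k_x\hat u$ contains every $J^k_xu_i$. Thus $J^k_x\hat u\in\operatorname{ri}K^k_x$ $k$-q.e.

Now suppose that $J^k_xu\in K^k_x$ $k$-q.e. for each $k$. Let $0<t<1$ and $z=(1-t)u+t\hat u$. By [16, Theorems 6.1 and 6.3],

$$J^k_xz\in\operatorname{ri}K^k_x\subset\operatorname{conv}\{J^k_xu_i\mid i\ge1\}\qquad k\text{-q.e.}$$

Lemmas 3.4 and 3.1, applied to $K-z$, show that $\inf_{K-z}|u^*|=0$ for every $u^*$ in $X^*$. By separation, $z\in\operatorname{cl}K$. Letting $t\downarrow0$ gives $u\in\operatorname{cl}K$. □

## 4. Faces and normals

A nonempty convex subset $E$ of a convex set $K$ is a *face* if it contains every segment in $K$ whose relative interior it meets. For closed $K$, we write $\mathrm{CF}(K,D)$ for the smallest closed face containing a nonempty subset $D$.

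The *tangent cone* at $u\in K$ is $T_K(u)=\operatorname{cl}\bigcup_{j\ge1}j(K-u)$, and the *normal cone* $N_K(u)$ is its polar. The point $u$ lies in the *quasi relative interior* $\operatorname{qri}K$ if $T_K(u)$ is a subspace. Every nonempty closed convex subset of $X$ has such a point [2]. By [12, Theorem 2.7], for closed convex $K$ and convex $D\subset K$,

$$\operatorname{qri}D\subset\operatorname{qri}\mathrm{CF}(K,D).\tag{4.1}$$

Our first result takes the place of the correspondence between closed faces and closed ideals in a lattice.

**Theorem 4.1.** *Suppose $K\subset X$ is $C^\infty$-convex and $u\in K$.*

(i) *Every face $E$ of $K$ is $C^\infty$-convex. If $E$ is closed then*

$$E=\{v\in X\mid J^k_xv\in E^k_x\ \ k\text{-q.e., for all }k\}.$$

(ii) $T_K(u)=\{v\in X\mid J^k_xv\in T_{K^k_x}(J^k_xu)\ \ k\text{-q.e., for all }k\}$.

(iii) *$u\in\operatorname{qri}K$ if and only if $J^k_xu\in\operatorname{ri}K^k_x$ $k$-q.e., for all $k$.*

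**Proof.** Suppose $v,z\in E$ and $\theta$ is a cutoff. The functions $\theta v+(1-\theta)z$ and $(1-\theta)v+\theta z$ lie in $K$, and their midpoint lies in $E$. Hence both lie in $E$, and Theorem 2.2 gives (i).

The increasing union $\bigcup_jj(K-u)$ is $C^\infty$-convex. If $(u_i)$ is dense in $K$, the functions $j(u_i-u)$ are dense in this union, so its fibres are $T_{K^k_x}(J^k_xu)$. Theorem 2.2 now gives (ii).

By (ii) and the uniqueness of fibres, $T_K(u)$ is symmetric exactly when its fibres are symmetric $k$-q.e. for every $k$. This is (iii). □

We turn to normals. These are distributions in general, but we shall see that on $K$ they act as measures applied to jets. In the next lemma $J^{-1}_xv$ means $0$.

**Lemma 4.2.** *Let $u^*\in X^*$ and $v_1,\dots,v_s\in X$. Suppose that a finite Borel measure $\mu$ and a Borel function $\rho\in L_1(\mu;\mathbb R^s)$ satisfy*

$$u^*(\theta v_i)=\int\theta\rho_i\,d\mu\qquad(\theta\in C_c^\infty(\mathbb R^n),\ 1\le i\le s).$$

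*Let $-1\le k\le m$, and let $S$ be a Borel set on which every $J^k_xv_i$ exists. If $k<m$, assume that $S$ is $(k+1)$-negligible. Then for $\mu$-almost every $x$ in $S$, every $c\in\mathbb R^s$ with $\sum_ic_iJ^k_xv_i=0$ satisfies $c\cdot\rho(x)=0$.*

**Proof.** Let $\pi(x)$ be the orthogonal projection of $\rho(x)$ onto the space of such vectors $c$. This is a Borel function of $x$. If the result fails, there exist $\delta>0$ and a compact set $S'\subset S$ of positive measure on which $|\pi|\ge2\delta$ and $\rho$ has oscillation at most $\delta$. The convex set

$$\Gamma=\{c\in\mathbb R^s\mid |c|\le1,\ c\cdot\rho(y)\ge\delta\text{ for all }y\in S'\}$$

then contains $\pi(x)/|\pi(x)|$ for each $x$ in $S'$.

Choose an open set $G\supset S'$ with $\int_{G\setminus S'}|\rho|\,d\mu<\frac12\delta\mu(S')$. The set

$$L=\Big\{\sum_i\psi_iv_i\ \Big|\ \psi\in C_c^\infty(G;\mathbb R^s),\ |\psi|\le1,\ \psi(S')\subset\Gamma\Big\}$$

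is $C^\infty$-convex, and $u^*\ge\frac12\delta\mu(S')$ on $L$. Hence $0\notin\operatorname{cl}L$.

On the other hand, $L$ contains the countably many functions $\chi_l\sum_ic_iv_i$, where $c$ runs through a countable dense subset of $\Gamma$ and the cutoffs $\chi_l\in C_c^\infty(G)$ equal $1$ near $S'$, with supports shrinking to $S'$. Apply (2.1) to these functions. For every $j$ we find that $0\in L^j_x$ $j$-q.e. off $S'$. For $j\le k$ the same holds on $S'$, by approximating $\pi(x)/|\pi(x)|$. For $j>k$ the set $S'$ is $j$-negligible. Theorem 2.2 gives $0\in\operatorname{cl}L$, a contradiction. □

**Theorem 4.3.** *Suppose $K\subset X$ is $C^\infty$-convex, $u_0\in K$ and $u^*\in X^*$. Then $u^*\in N_K(u_0)$ if and only if there exist finite Borel measures $\mu_k$ and Borel functions $\eta_k$ $(k=0,\dots,m)$ such that*

(i) *$\mu_k$ vanishes on $k$-negligible sets,*

(ii) *$\eta_k(x)\in N_{K^k_x}(J^k_xu_0)$ for $\mu_k$-almost every $x$, and*

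(iii) *for every $u$ in $K$,*

$$u^*(u-u_0)=\sum_{k=0}^m\int\eta_k(x)\cdot J^k_x(u-u_0)\,d\mu_k .$$

**Proof.** Sufficiency follows from (2.1). For necessity, suppose $u^*\in N_K(u_0)$ and $v\in K-u_0$. Then $u^*(\theta v)\le0$ for every cutoff $\theta$. The distribution $\theta\mapsto u^*(\theta v)$ is therefore a nonpositive measure $\nu_v$. Using cutoffs of the form $\theta(\cdot/R)$ with $R\to\infty$, we see that $\nu_v(\mathbb R^n)=u^*(v)$.

Let $(v_i)$ be dense in $K-u_0$. Choose a finite measure $\mu$ with respect to which each $\nu_{v_i}$ has a density $\rho_i\le0$. By (N1) there are Borel sets $N_0\subset\dots\subset N_m$, where $N_k$ is $k$-negligible and has maximal $\mu$-measure among such sets. We may assume that the $k$-jets of $u_0$ and of all the $v_i$ exist off $N_k$.

Put $N_{-1}=\emptyset$, $N_{m+1}=\mathbb R^n$ and $S_k=N_{k+1}\setminus N_k$. For $k\ge0$ let $\mu_k$ be the restriction of $\mu$ to $S_k$. Then (i) holds by maximality.

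Apply Lemma 4.2 on $S_k$ to each initial segment of $(v_i)$. On $S_{-1}$, every $\rho_i$ vanishes $\mu$-a.e. For $k\ge0$ and $\mu$-almost every $x$ in $S_k$, there is a unique vector $\eta_k(x)$ in the span of the jets $J^k_xv_i$ with

$$\rho_i(x)=\eta_k(x)\cdot J^k_xv_i\qquad\text{for all }i.$$

This vector is Borel in $x$, being the eventual value of the least-norm solutions of the finite subsystems. Since $\rho_i\le0$, we have (ii). We also have (iii) whenever $u-u_0$ is one of the $v_i$.

Now let $v\in K-u_0$ be arbitrary. Repeat the construction with the measure $\mu'=\mu+|\nu_v|$ and the sequence $v,v_1,v_2,\dots$, obtaining $N_k'$, $S_k'$ and $\eta_k'$. By maximality, $N_k$ and $N_k'$ differ by a $\mu$-null set, and hence so do $S_k$ and $S'_k$.

Let $g=d\mu/d\mu'$, and read $g\eta_k$ as $0$ where $g=0$. Comparing the two expressions for the density of $\nu_{v_i}$ shows that, $\mu'$-a.e. on $S_k'$, the vector $\eta_k'-g\eta_k$ is orthogonal to every $J^k_xv_i$. By (2.1), $J^k_xv$ lies in the span of these jets $k$-q.e., and hence $\mu'$-a.e. on $S'_k$. Therefore

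$$u^*(v)=\sum_{k=0}^m\int_{S_k'}\eta_k'\cdot J^k_xv\,d\mu'=\sum_{k=0}^m\int_{S_k}\eta_k\cdot J^k_xv\,d\mu .\qquad\square$$

An example in [12] shows that a convex subset of a closed convex set $K$ can have quasi relative interior meeting $D$ and yet be larger than $\mathrm{CF}(K,D)$. Theorem 2.10 of [12] rules this out for lattice cones. We can also rule it out in $C^m_0$. We do not know whether the next result holds in all the spaces $W^{m,p}$, and it is not needed later.

**Theorem 4.4.** *Suppose $K\subset C^m_0$ is closed and $C^\infty$-convex, and $D\subset K$ is convex with $\operatorname{qri}D\neq\emptyset$. Then $\mathrm{CF}(K,D)$ is the largest convex subset of $K$ whose quasi relative interior meets $D$.*

**Proof.** By (4.1), $\operatorname{qri}\mathrm{CF}(K,D)$ meets $D$. Suppose that $G\subset K$ is convex and, after a translation, that $0\in D\cap\operatorname{qri}G$. Put $L=\mathrm{CF}(K,G)$ and $E=L\cap\mathrm{CF}(K,D)$. Then $E$ is a closed face of $L$ containing $0$, and $0\in\operatorname{qri}L$ by (4.1). We must show that $E=L$.

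In $C^m_0$ the fibres of order $m$ determine the others, so we drop the superscript. By Theorem 4.1(i) it suffices to prove that $E_x=L_x$ for all $x$. We use descending induction on $r=\dim L_x$, which is a lower semicontinuous function of $x$. Suppose then that $E_y=L_y$ whenever $\dim L_y>r$, and let $v\in L$.

By Theorem 4.1(iii), $0\in\operatorname{ri}L_x$. Hence there are $u_0,\dots,u_r$ in $L$ whose jets at $x$ span an $r$-simplex with $0$ in its relative interior. These jets remain affinely independent on a small closed ball $B$ about $x$. Thus

$$\Sigma=\{y\in B\mid\dim L_y=r\}$$

is compact, and $\dim L_y>r$ on $B\setminus\Sigma$.

For $y\in\Sigma$, the affine hull of the jets $J_yu_i$ is the linear span of $L_y$. Barycentric coordinates vary continuously. So if $B$ and $\varepsilon>0$ are small enough, then for each $y\in\Sigma$ there is $v_y\in\operatorname{conv}\{u_0,\dots,u_r\}$ with $J_y(v_y+\varepsilon v)=0$.

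Take a Whitney partition of unity $(\phi_i)$ on $\mathbb R^n\setminus\Sigma$ [17, Chapter VI]. It is locally finite with bounded overlap, and there are points $y_i\in\Sigma$ such that, for $y$ in the support of $\phi_i$ and $j\le m$,

$$|y-y_i|\le C\operatorname{dist}(y,\Sigma),\qquad|\nabla^j\phi_i(y)|\le C\operatorname{dist}(y,\Sigma)^{-j}.$$

Put $h=\sum_i\phi_i(v_{y_i}+\varepsilon v)$ off $\Sigma$ and $h=0$ on $\Sigma$. Taylor's theorem gives $|\nabla^jh(y)|=o(\operatorname{dist}(y,\Sigma)^{m-j})$ for $j\le m$. Hence $h$ is of class $C^m$, with zero jets on $\Sigma$.

Let $\chi$ be a cutoff supported in $B$ and equal to $1$ near $x$, and put $v'=\chi(h-\varepsilon v)$. At $y\in\Sigma$ it has the same jet as $\chi v_y\in L$. Near a point $y\notin\Sigma$ it equals the finite sum $\chi\sum_i\phi_iv_{y_i}$, which agrees near $y$ with an element of $L$. (Start with a term having $\phi_i(y)>0$ and add the others one at a time, normalizing the coefficients at each stage.) By Theorem 2.2, $v'\in L$.

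It follows that

$$\frac{\chi h}{1+\varepsilon}=\frac{v'+\varepsilon\chi v}{1+\varepsilon}\in L.$$

The jets of this function vanish outside $B\setminus\Sigma$, and on $B\setminus\Sigma$ we have $E_y=L_y$. So the function lies in $E$. Since $E$ is a face, $\chi v\in E$, and thus $J_xv\in E_x$. □

## 5. Facial reduction

We now suppose that $K\subset X$ is closed and $C^\infty$-convex, $f:X\to\mathbb R$ is continuous and convex, $A:X\to\mathbb R^N$ is continuous and linear, $b\in\mathbb R^N$, and $P\subset\mathbb R^N$ is a polyhedral cone with polar $P^\circ$. Our problem is

$$(\mathrm P)\qquad\begin{cases}\inf&f(u)\\ \text{subject to}&Au-b\in P,\\ &u\in K.\end{cases}$$

Let $D$ be its feasible region.

**Theorem 5.1.** *Suppose* (P) *is consistent, and let $E=\mathrm{CF}(K,D)$. Then $E$ consists exactly of the functions $u$ in $X$ with $J^k_xu\in E^k_x$ $k$-q.e. for all $k$. Some feasible $\hat u$ satisfies $J^k_x\hat u\in\operatorname{ri}E^k_x$ $k$-q.e. for all $k$.*

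*A feasible $u_0$ is optimal if and only if there exist $\lambda\in\mathbb R^N$, a subgradient $g\in\partial f(u_0)$, finite measures $\mu_k$ vanishing on $k$-negligible sets, and Borel functions $\eta_k$, satisfying the following conditions.*

(A) *Dual feasibility: $\lambda\in P^\circ$, and $\eta_k(x)\in N_{E^k_x}(J^k_xu_0)$ $\mu_k$-a.e.*

(B) *Stationarity: for every $u$ in $E$,*

$$g(u-u_0)+\lambda^{\mathrm T}A(u-u_0)+\sum_{k=0}^m\int\eta_k(x)\cdot J^k_x(u-u_0)\,d\mu_k=0 .$$

(C) *Complementary slackness: $\lambda^{\mathrm T}(Au_0-b)=0$.*

**Proof.** Choose $\hat u\in\operatorname{qri}D$. The first two assertions follow from (4.1) and Theorem 4.1.

The space $X$ is separable, and the sum of $f$ and the indicator function of $K$ is a closed convex function with closed domain. Corollary 3.6 of [12] therefore applies. It states that a feasible $u_0$ is optimal exactly when it minimizes $f+\lambda^{\mathrm T}A$ over $E$ for some $\lambda\in P^\circ$ satisfying (C).

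Since $f$ is continuous, this minimization is equivalent to $-(g+A^*\lambda)\in N_E(u_0)$ for some $g\in\partial f(u_0)$. Now apply Theorem 4.3 to $E$. □

## 6. Examples in $W^{m,p}$

Take $d=1$, and let $K$ be the nonnegative cone. Any face $E$ is then a cone, and contains $\theta u$ whenever $u\in E$ and $\theta$ is a nonnegative test function. We shall also use the fact that all the derivatives of a Sobolev function vanish almost everywhere on its zero set.

**Example** (nonnegative splines of any order). Let $X=W^{m,p}(\mathbb R)$ with $m\ge1$. For $k<m$, only the empty set is $k$-negligible. Define $\operatorname{ord}_xu$ to be the least $j<m$ with $u^{(j)}(x)\ne0$, or $m$ if there is none. If $u\ge0$ and $j=\operatorname{ord}_xu<m$, then $j$ is even and $u^{(j)}(x)>0$. It follows that every set

$$\{u\in K\mid\operatorname{ord}_xu\ge\kappa(x)\text{ for all }x\},\qquad\kappa:\mathbb R\to\{0,\dots,m\},\tag{6.1}$$

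is a closed face. We claim that there are no others.

Given a closed face $E$, put $\kappa(x)=\min_{u\in E}\operatorname{ord}_xu$. Multiplying by test functions identifies the fibres:

- For $k<\kappa(x)$ we have $E^k_x=\{0\}$.
- For $\kappa(x)\le k<m$, the fibre $E^k_x$ consists of the jets whose entries of order below $\kappa(x)$ vanish and whose entry of order $\kappa(x)$ is nonnegative.
- For almost every $x$, the fibre $E^m_x$ is $\{0\}$ if $\kappa(x)>0$, and is the half-space of jets with nonnegative value if $\kappa(x)=0$.

Every member of (6.1) satisfies these conditions, so Theorem 4.1 proves the claim.

For the problem (P), the reduced face $E$ is thus (6.1) with $\kappa(x)=\min_{u\in D}\operatorname{ord}_xu$. By Theorem 5.1, a feasible $u_0$ is optimal if and only if

$$g(u)+\lambda^{\mathrm T}Au=\sum_{j<m,\ j\text{ even}}\int u^{(j)}\,d\nu_j\qquad(u\in E)$$

for some $g\in\partial f(u_0)$, some $\lambda\in P^\circ$ satisfying (C), and nonnegative measures $\nu_j$ carried by the sets

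$$\{x\mid\kappa(x)=j,\ u_0^{(j)}(x)=0\}.$$

These measures need not be finite. In the example of the Introduction, $\kappa(0)=2$ and $\nu_2$ is the unit mass at the origin.

**Example** (second order splines in any dimension). Let $X=W^{2,p}(\mathbb R^n)$, and let $E$ be a closed face of $K$. Choose $\hat u\in\operatorname{qri}E$ and put $S_0=\{x\mid\hat u(x)=0\}$. We claim that

$$E=\{u\in K\mid u=0\ \ 0\text{-q.e. on }S_0\}.\tag{6.2}$$

By Theorem 4.1(iii), $E^0_x=\{0\}$ $0$-q.e. on $S_0$, which gives one inclusion. Off $S_0$, the functions $\theta\hat u$ show that $E^k_x$ is $k$-q.e. the half-space of jets with nonnegative value.

Now let $u$ belong to the right side of (6.2). At any point where $J^1_xu$ exists and $u(x)=0$, Poincaré's inequality shows that the nonnegative functions $y\mapsto u(x+ry)/r$ converge locally in $L_1$ to $\nabla u(x)\cdot y$. This forces $\nabla u(x)=0$. Thus $J^k_xu=0$ $k$-q.e. on $S_0$ for $k=0,1,2$, and Theorem 4.1(i) gives $u\in E$.

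For the problem (P) we take $\hat u\in\operatorname{qri}D$, and reach the following conclusions.

(i) Up to sets of zero $C_{2,p}$-capacity, there is a largest set $S_0$ on which every feasible function vanishes.

(ii) A feasible $u_0$ is optimal if and only if there exist $g\in\partial f(u_0)$, a vector $\lambda\in P^\circ$ satisfying (C), and a nonnegative measure $\nu$, carried by $\{u_0=0\}\setminus S_0$ and vanishing on sets of zero $C_{2,p}$-capacity, such that

$$g(u)+\lambda^{\mathrm T}Au=\int u\,d\nu$$

for every $u$ in the face (6.2).

At order two, therefore, the $L_p$ description of [12, 14] survives with capacity in place of measure. The first example shows that from order three onwards, zero sets must be replaced by jets.

## References

[1] D.R. Adams and L.I. Hedberg, *Function Spaces and Potential Theory* (Springer, Berlin, 1996).

[2] J.M. Borwein and A.S. Lewis, "Partially finite convex programming, Part I: Quasi relative interiors and duality theory," *Mathematical Programming* 57 (1992) 15–48.

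[3] J.M. Borwein and H. Wolkowicz, "Facial reduction for a cone-convex programming problem," *Journal of the Australian Mathematical Society (Series A)* 30 (1981) 369–380.

[4] G. Bouchitté and M. Valadier, "Integral representation of convex functionals on a space of measures," *Journal of Functional Analysis* 80 (1988) 398–420.

[5] G. Dal Maso, A. Defranceschi and E. Vitali, "A characterization of $C^1$-convex sets in Sobolev spaces," *Manuscripta Mathematica* 75 (1992) 247–272.

[6] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed. (Springer, Berlin, 1983).

[7] L.G. Hanin, "Spectral synthesis of ideals in algebras of functions having generalized derivatives," *Russian Mathematical Surveys* 39 (1984).

[8] R. Harvey and J. Polking, "Removable singularities of solutions of linear partial differential equations," *Acta Mathematica* 125 (1970) 39–56.

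[9] L.I. Hedberg, "Spectral synthesis in Sobolev spaces, and uniqueness of solutions of the Dirichlet problem," *Acta Mathematica* 147 (1981) 237–264.

[10] L.I. Hedberg and T.H. Wolff, "Thin sets in nonlinear potential theory," *Annales de l'Institut Fourier* 33(4) (1983) 161–187.

[11] F. Hiai and H. Umegaki, "Integrals, conditional expectations, and martingales of multivalued functions," *Journal of Multivariate Analysis* 7 (1977) 149–182.

[12] A.S. Lewis, "Facial reduction in partially finite convex programming," *Mathematical Programming* 65 (1994) 123–138.

[13] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces* (Cambridge University Press, Cambridge, 1995).

[14] C.A. Micchelli, P.W. Smith, J. Swetits and J.D. Ward, "Constrained $L_p$ approximation," *Constructive Approximation* 1 (1985) 93–102.

[15] C.A. Micchelli and F.I. Utreras, "Smoothing and interpolation in a convex subset of a Hilbert space," *SIAM Journal on Scientific and Statistical Computing* 9 (1988) 728–746.

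[16] R.T. Rockafellar, *Convex Analysis* (Princeton University Press, Princeton, 1970).

[17] E.M. Stein, *Singular Integrals and Differentiability Properties of Functions* (Princeton University Press, Princeton, 1970).

[18] G. Wachsmuth, "Pointwise constraints in vector-valued Sobolev spaces," *Applied Mathematics and Optimization* 77 (2018) 463–497.

[19] H. Whitney, "On ideals of differentiable functions," *American Journal of Mathematics* 70 (1948) 635–658.

[20] W.P. Ziemer, *Weakly Differentiable Functions* (Springer, New York, 1989).
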